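# De-anonymization of Social Networks: the Price of Collectiveness

Claude

*Autonomous unpublished manuscript*

***Abstract*—Zhang, Fu, Wang and Lu proposed to de-anonymize a network without seeds by minimizing the collective adjacency disagreement (CAD), which compares two networks at all distances up to $l$. We ask how well a matching that ignores the true identities can score, and when it beats the truth. We work in their subsampling model over an $n$-node Erdős–Rényi graph, with fixed $l\ge2$, a fixed node sampling rate and any edge sampling rate $s$. The anonymized network has mean degree $D$, where $D\to\infty$ and $D\le n^{1/(100l)}$.**

For even $l$, we find the asymptotic maximum number of preserved distances and prove an all-or-nothing transition at $Ds^2=2^{-2/l}$. Above it, every CAD minimizer identifies almost all users. Below it, every minimizer identifies almost none. For odd $l$, we locate the threshold up to a constant factor, at $D\asymp s^{-2l/(l+1)}$. One hop needs only $Ds\to\infty$, so as $s\to0$ every fixed number of extra hops hurts, and even levels hurt most. Above these thresholds, recovery is exact once $Ds\ge(1+\varepsilon)\log n$. Finally, weighting the $h$-hop term by $D^{-\lfloor h/2\rfloor}$ removes the loss, and this is the mildest nonincreasing discount that does so, up to constant factors.

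## I. Introduction

An adversary who holds a public network can try to unmask the users of an anonymized one by matching the two graphs [2]. The classical objective counts the edges on which they disagree. Zhang, Fu, Wang and Lu [1] proposed to add the disagreements between the distance-$h$ adjacency matrices for all $h\le l$. They called the sum the collective adjacency disagreement (CAD) at level $l$, and reported large experimental gains from it.

More hops give the true matching more agreements. They also give wrong matchings a new opportunity. Most nodes at distance $m$ from a given center are at distance $2m$ from one another. If we map such a sphere in one network into *any* sphere in the other, then $D^m$ nodes produce about $D^{2m}/2$ agreements, even when the networks are unrelated. This leads to our question: how many distances can a meaningless matching preserve, and when does it outscore the true one?

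We answer it for subsampled Erdős–Rényi networks. Throughout, the level $l\ge2$ and the node sampling rate are fixed. The anonymized network has $N$ nodes and mean degree $D$, with $D\to\infty$ and $D\le n^{1/(100l)}$. The edge sampling rate $s$ is arbitrary. Our contributions are as follows.

1. For even $l$, the maximum number of preserved distances of length at most $l$ is
$$(1+o(1))\,N\max\{(Ds)^l/2,\ D^{l/2}/4\}.$$
For independent networks the second term dominates, and a greedy matching of spheres attains it. For odd $l$ we determine the order of the maximum.

2. For even $l$, the fraction of users identified by a CAD minimizer jumps from $o(1)$ to $1-o(1)$ at $Ds^2=2^{-2/l}$. For odd $l$ the change occurs at $D\asymp s^{-2l/(l+1)}$, with a constant that we do not determine. Above the threshold, the true matching is the unique minimizer if also $Ds\ge(1+\varepsilon)\log n$.

3. Discounting the $h$-hop term by $D^{-\lfloor h/2\rfloor}$ gives almost exact recovery whenever $Ds\to\infty$. Among nonincreasing weights, a discount of this order is necessary for such a guarantee.

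As $s\to0$, the levels are therefore ranked from best to worst as
$$1,\ 3,\ 5,\ 7,\ \ldots,\ 2,\ 4,\ 6,\ \ldots$$
For example, if $D=s^{-8/5}=n^{o(1)}$, then levels 1 and 3 identify almost everyone, while level 2 and every fixed level from 4 onward identify almost no one. For constant $s$, the setting of [1], every fixed level identifies almost everyone. These results concern global minimizers, and we do not analyze the local search algorithms of [1].

## II. Related Works

The subsampling model is due to Pedarsani and Grossglauser [3], and node sampling to Kazemi et al. [4]. For sparse networks on a common node set, the limits of recovery are governed by the mean degree $\lambda$ of the intersection graph. Exact recovery has its threshold at $\lambda=\log n$ [5], [7]. Almost exact recovery is possible precisely when $\lambda\to\infty$ [6], [7]. Ding and Du [8] found the threshold for partial recovery. The estimators in these works use one-hop overlaps.

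For independent graphs, Ding, Du and Gong [9] showed that the maximum one-hop overlap is $(1+o(1))n/(2\alpha-1)$ at edge probability $n^{-\alpha}$, for $1/2<\alpha<1$. Zhu [10] treated constant mean degree, and D'Ascenzo and Michielan [11] treated regular graphs. Lyzinski [12] observed that matching weakly correlated graphs creates artificial agreement. Multi-hop neighborhoods provably help when seeds are given [13], [14]. To our knowledge, neither the optimal value nor the recovery threshold of CAD was known for any $l\ge2$.

Theorem 2 of [1] addresses constant sampling rates and mean degree of order $(\log n)^{1/l}$. Its proof concludes that the true matching is the unique minimizer there. For $l\ge2$ this conclusion conflicts with [5, Theorem 2], under which no estimator is exact when $\lambda\le\log n-\omega(1)$. We do not use that theorem of [1]. Our Theorem 2 gives a valid replacement for equal edge probabilities.

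Our tools include first-moment counts of excess edges, as in [9], [10], random dominating sets [15], and spectral concentration after removing high degrees [16], [17]. The main new step is Lemma 3. It shows that under any matching, apart from negligible terms, each mismatched node collects its even-level agreements through a single midpoint.

## III. Network Model and Problem Formulation

### A. Network Model

We use the model of [1] with equal edge probabilities. Let $G\sim\mathcal G(n,p)$ have node set $V$. The sanitized network $A$ keeps each edge of $G$ with probability $s$. The anonymized network $B$ has node set $W\subseteq V$, with $N=|W|=(t+o(1))n$, and independently keeps each edge of $G[W]$ with probability $s$. If nodes are sampled at rate $t$, we condition on $W$. Put
$$q=ps,\qquad D=Nq,\qquad \lambda=Ds.$$
The intersection $C=A\cap B$ is distributed as $\mathcal G(N,\lambda/N)$ on $W$. The union $U=A\cup B$ has independent edges, each of probability at most $2q$. The choice $p=1$ makes $A$ and $B$ independent.

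All statements are made under the standing assumption
$$l\ge2\text{ and }t\in(0,1]\text{ are fixed},\qquad D\to\infty,\qquad D\le n^{1/(100l)}. \tag{1}$$
Otherwise $p$ and $s$ may depend on $n$ arbitrarily. We write $m_h=\lfloor h/2\rfloor$ and $m=m_l$. The set of nodes at $B$-distance exactly $j$ from $b$ is $\partial_B^j(b)$, and similarly for $A$. We write "whp" for probability tending to 1. Implicit constants may depend on $l$, $t$ and other fixed parameters. All error terms are uniform over matchings and node sets.

### B. Problem Formulation

A *matching* is an injection $\pi:W\to V$, with $n\times N$ matrix $\Pi$. Our objectives are invariant under relabeling, so we take the true matching to be the inclusion, denoted $\mathrm{id}$. Let $A^{(h)}$ and $B^{(h)}$ be the indicator matrices of distance exactly $h$. The CAD at level $l$ is
$$\Gamma^{(l)}_\pi=\sum_{h=1}^{l}\big\|A^{(h)}-\Pi B^{(h)}\Pi^T\big\|_F^2 .$$

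**Definition 1.** ***(Agreement)*** *An $h$-agreement of $\pi$ is an unordered pair $\{u,v\}\subseteq W$ with $d_B(u,v)=d_A(\pi u,\pi v)=h$. Their number is $H_h(\pi)$, and $H(\pi)=\sum_{h\le l}H_h(\pi)$.*

Expanding the squares shows that $\Gamma^{(l)}_\pi+4H(\pi)$ does not depend on $\pi$. The CAD minimizers are thus the maximizers of $H$.

## IV. Conditions for Correct Matching

### A. Dividing the Nodes and the Agreements

For a matching $\pi$, let $X=\{u:\pi u=u\}$ be its correct nodes and $S=W\setminus X$ its mismatched nodes. Put $x=|X|/N$ and $k=|S|$. We split
$$H_h(\pi)=T_h(X)+F_h(\pi),$$
where $T_h(X)$ counts the $h$-agreements inside $X$ and $F_h(\pi)$ counts the rest. Let
$$\mu=\max\{\lambda,D^{1/4}\}.$$
Note that $D^{h/4}=o(D^{m_h})$ for $h\ge2$.

We use four lemmas. Each holds whp, simultaneously for all the matchings, sets and levels $h\le l$ that it mentions. Lemmas 2 and 4 are proved in Section V, and Lemmas 1 and 3 in the appendices.

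**Lemma 1.** *(a) $T_h(X)\le(x^2+o(1))N\mu^h/2$. If $\lambda\to\infty$, then $T_h(X)=(x^2+o(1))N\lambda^h/2$.*

*(b) If $\lambda\ge(1+\varepsilon)\log n$, then $T_h(W)-T_h(X)\ge k(c\lambda)^h/2$, where $c=c(\varepsilon)>0$.*

*(c) Suppose in addition that $D=\Theta(\lambda^2)$. Fix $\eta\in(0,1/2)$, and call a node of $W$ low if its $C$-degree is below $(1-\eta)\lambda$. Then all $B$-degrees are at most $(1+o(1))D$, and every ball of radius $l$ in $U$ contains $O(1)$ low nodes. If $S$ has $k_0$ low nodes and $k_1$ others, then*
$$T_l(W)-T_l(X)\ge\big[c^lk_0+(1-2\eta)^lk_1-O(k^2/N)-o(k)\big]\lambda^l .$$

**Lemma 2.** *For even $h$, every set $X\subseteq W$ of size $xN$ has a permutation that creates at least $(x^2-o(1))ND^{h/2}/4$ $h$-agreements inside $X$.*

We call this permutation a *decoy*.

**Lemma 3.** *There is a quantity $\mathcal E=o(N)$, not depending on $\pi$ and equal to zero if $\lambda\ge\log n$, with the following properties.*

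*(a) At most $O(k\mu^{h-1})+\mathcal E$ $h$-agreements contain exactly one correct node.*

*(b) $F_h(\pi)\le O(kD^{m_h})+o(k\lambda^h)+\mathcal E$.*

*(c) For even $h$, there are pairwise disjoint sets $S_b\subseteq S\cap\partial_B^{h/2}(b)$, $b\in W$, of size $O(D^{h/2})$, such that*
$$F_h(\pi)\le\sum_b\binom{|S_b|}{2}+o\big(k(D^{h/2}+\lambda^h)\big)+\mathcal E .$$

**Lemma 4.** *If the sets $S_b\subseteq\partial_B^m(b)$ are pairwise disjoint, have size $O(D^m)$ and have total size at most $(1-x)N$, then*
$$\sum_b\binom{|S_b|}{2}\le(1-x^2+o(1))\,ND^m/4 .$$

### B. The Optimal Number of Agreements

**Theorem 1.** *Under (1), whp*
$$\max_\pi H(\pi)=\begin{cases}(1+o(1))\,N\max\{\lambda^l/2,\ D^m/4\},& l\text{ even},\\ \Theta\big(N\max\{\lambda^l,\ D^m\}\big),& l\text{ odd}.\end{cases}$$

*Proof.* Lemma 3(b) gives a constant $K_1$ such that every matching satisfies
$$\sum_{h\le l}F_h(\pi)\le K_1kD^m+o(k\lambda^l)+l\mathcal E. \tag{2}$$
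For even $l$, apply Lemmas 3(c) and 4 at level $l$, and Lemma 3(b) at the lower levels, where $m_h\le m-1$. This gives
$$\sum_{h\le l}F_h(\pi)\le(1-x^2)\frac{ND^m}{4}+o\big(N(D^m+\lambda^l)\big). \tag{3}$$
By Lemma 1(a),
$$\sum_hT_h(X)\le x^2N\lambda^l/2+o\big(N(D^m+\lambda^l)\big).$$
Adding these estimates proves the upper bounds.

For the lower bounds, use Lemma 2 with $X=W$ and $h=2m$ when $\lambda^l\le D^m/2$. Otherwise $\lambda\to\infty$, and we apply Lemma 1(a) to the true matching. □

**Remark.** For independent networks, $\lambda=D^2/N\to0$. Two unrelated networks can therefore be made to share $(1/4+o(1))ND^{l/2}$ distances at an even level $l$, and no more.

### C. The Threshold for Correct Matching

Define
$$\kappa=\lambda^l/D^m .$$

**Theorem 2.** *Assume (1) and fix $\varepsilon\in(0,1/2)$. There is a constant $K_0=K_0(l,t,\varepsilon)$ for which the following hold whp.*

*(a) If $\kappa\le1/2-\varepsilon$, every CAD minimizer has $o(N)$ correct nodes.*

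*(b) If $l$ is even and $\kappa\ge1/2+\varepsilon$, or if $l$ is odd and $\kappa\ge K_0$, every CAD minimizer has $N-o(N)$ correct nodes.*

*(c) If the condition of (b) holds and $\lambda\ge(1+\varepsilon)\log n$, the true matching is the unique CAD minimizer.*

*Proof.* Let $\pi$ be a minimizer. Take $K_0=4K_1/c^l$, where we may assume $K_1\ge1$ and $c\le1$.

1) *Below the threshold.* Replace $\pi$ on $X$ by the decoy of Lemma 2 at level $2m$. Since $\pi(S)\cap X=\emptyset$, the result is a matching, and it keeps every agreement inside $S$. Optimality of $\pi$, Lemma 3(a) and Lemma 1(a) give
$$\Big(\frac{x^2}{4}-o(1)\Big)ND^m\le\sum_{h\le l}\big[T_h(X)+O(N\mu^{h-1})+\mathcal E\big]\le\Big(\frac{x^2}{2}+o(1)\Big)N\mu^l. \tag{4}$$
In case (a), $\mu^l\le(1/2-\varepsilon)D^m$ for large $n$. Hence $x=o(1)$.

2) *Above the threshold.* Now $\lambda\ge D^{1/3}/2$, so $\lambda\to\infty$. Since $H(\pi)\ge H(\mathrm{id})$,
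$$T_l(W)-T_l(X)\le\sum_{h\le l}F_h(\pi). \tag{5}$$
The left side is $(1-x^2+o(1))N\lambda^l/2$. For even $l$, (3) yields
$$(1-x^2)\Big(\frac12-\frac1{4\kappa}\Big)\le o(1).$$
For odd $l$, (2) yields $(1-x)(1/2-K_1/\kappa)\le o(1)$. In both cases $x=1-o(1)$.

3) *Exact recovery.* Here $\mathcal E=0$, and $k=o(N)$ by step 2. Suppose $k\ge1$. If $\kappa\ge K_0$, then (2), (5) and Lemma 1(b) give
$$c^lk\lambda^l/2\le c^lk\lambda^l/4+o(k\lambda^l),$$
a contradiction.

It remains to treat even $l$ with $1/2+\varepsilon\le\kappa<K_0$. Then $D=\Theta(\lambda^2)$, so Lemma 1(c) applies. Choose $\eta$ with $(1-2\eta)^l>1/(1+2\varepsilon)$. Each set $S_b$ in Lemma 3(c) has at most $(1+o(1))D^m$ nodes, of which $O(1)$ are low. Therefore
$$\sum_{h\le l}F_h(\pi)\le\frac{k_1D^m}{2}+o(k\lambda^l)\le\frac{k_1\lambda^l}{1+2\varepsilon}+o(k\lambda^l).$$
Lemma 1(c) exceeds this bound by $\Omega(k\lambda^l)$, contradicting (5). □

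**Remark.** For even $l$, the equation $\kappa=1/2$ reads $Ds^2=2^{-2/l}$. In the parameters of [1], the threshold is
$$nps^3t=2^{-2/l}.$$
For odd $l$, we have $\kappa=D^{(l+1)/2}s^l$.

The extra condition in (c) is necessary up to the factor $1+\varepsilon$. Even if $W$ is revealed, [5, Theorem 2] rules out exact recovery for $\lambda\le(1-\varepsilon)\log n$. Thus, at an even level, exact recovery by CAD has exactly two first-order requirements: $Ds>\log n$ and $Ds^2>2^{-2/l}$.

## V. The Optimal Decoy

Call a node *atypical* if its degree in $A$ is outside $(1\pm D^{-1/5})nq$, or if it lies in $W$ and its degree in $B$ is outside $(1\pm D^{-1/5})D$. By Chernoff's bound, this has probability $e^{-\Omega(D^{3/5})}$.

Call $u\in W$ *regular* if its ball of radius $l$ in $U$ is a tree without atypical nodes. By (G2) and (G3) in Appendix A, whp all but $o(N)$ nodes of $W$ are regular. For regular $u$ and $j\le l$,
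$$|\partial_B^j(u)|=(1+o(1))D^j,\qquad|\partial_A^j(u)|=(1+o(1))(nq)^j. \tag{6}$$

### A. Matching Spheres Greedily

*Proof of Lemma 2.* Put $j=h/2$. Let $Y$ and $Y'$ be the unused sources and unused targets. Initially both equal the set of regular nodes of $X$.

Suppose $|Y|=|Y'|=yN$. Sum (6) over $Y$ and average over centers. Some $b\in W$ then satisfies
$$|\partial_B^j(b)\cap Y|\ge(1-o(1))yD^j.$$
Likewise, since $nq\ge D$, some $a\in V$ satisfies
$$|\partial_A^j(a)\cap Y'|\ge(1-o(1))\frac{yN(nq)^j}{n}\ge(1-o(1))yD^j .$$
Choose subsets of these two intersections of equal size $(1-o(1))yD^j$, match them by any bijection, and remove them from $Y$ and $Y'$. Repeat while $y\ge D^{-1/2}$, and then complete the permutation of $X$ arbitrarily.

Consider a node $u$ matched in one of these rounds. By regularity, another source of that round is at $B$-distance $2j$ from $u$ unless their paths from $b$ share the first edge. There are $O(D^{j-1})$ such exceptions. The same holds for the targets in $A$. So $u$ lies in at least $yD^j-o(D^j)$ agreements within its round. The total is at least
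$$\frac{ND^j}{2}\int_0^xy\,dy-o(ND^j)=(x^2-o(1))\frac{ND^j}{4}.\qquad\square$$

### B. No Packing of Spheres Does Better

*Proof of Lemma 4.* We first show that whp every $Y\subseteq W$ has at most
$$N\big(1-e^{-D|Y|/N}\big)+o(N) \tag{7}$$
neighbors in $B$. This is trivial if $|Y|>N/\sqrt D$. For a fixed smaller $Y$, the number of neighbors outside $Y$ is binomial with success probability $1-(1-q)^{|Y|}$. It exceeds its mean by $ND^{-1/5}$ with probability at most $\exp(-2ND^{-2/5})$. There are only $\exp(O(ND^{-1/2}\log D))$ such sets, so a union bound proves (7).

Remove the irregular nodes from the sets $S_b$. This changes the sum by $o(ND^m)$. Let $z_1\ge z_2\ge\cdots$ be the remaining sizes, so that $z_1\le(1+o(1))D^m$.

Given $j$ centers, consider the ends of the $B$-paths of length $m-1$ that start at these centers and avoid atypical nodes. There are at most $(1+o(1))jD^{m-1}$ such ends, and their neighbors cover the corresponding sets $S_b$. By disjointness and (7),
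$$z_1+\dots+z_j\le N\min\{1-x,\ 1-e^{-jD^m/N}\}+o(N).$$
For $\theta\in(0,1]$, it follows that $\sum_j(z_j-\theta D^m)_+\le N\phi(\theta)+o(N)$, where
$$\phi(\theta)=\sup_{\beta\ge0}\big[\min\{1-x,1-e^{-\beta}\}-\theta\beta\big]=\begin{cases}1-x+\theta\log x,&\theta<x,\\1-\theta+\theta\log\theta,&\theta\ge x.\end{cases}$$
Direct integration gives $\int_0^1\phi=(1-x^2)/4$. Hence
$$\frac12\sum_jz_j^2=D^m\int_0^\infty\sum_j(z_j-\theta D^m)_+\,d\theta\le(1-x^2+o(1))\frac{ND^m}{4}.\qquad\square$$

## VI. Discounted Collectiveness

Take weights $1=\omega_1\ge\omega_2\ge\dots\ge\omega_l\ge0$, which may depend on $n$, and multiply the $h$-hop term of CAD by $\omega_h$. Minimizing this weighted CAD means maximizing $\sum_h\omega_hH_h$. Put
$$\Lambda=\max_{h\le l}\omega_hD^{m_h}\ge1 .$$

**Theorem 3.** *Under (1), the following hold whp.*

*(a) If $\Lambda=o(\lambda)$, every minimizer of the weighted CAD has $N-o(N)$ correct nodes. If also $\lambda\ge(1+\varepsilon)\log n$ for a fixed $\varepsilon>0$, the true matching is the unique minimizer.*

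*(b) If $\Lambda\to\infty$, $\lambda=o(\Lambda)$ and $\lambda\le D^{1/4}$, every minimizer has $o(N)$ correct nodes.*

*Proof.* 1) In case (a), $\lambda\to\infty$. Let $\Psi=\sum_h\omega_h\lambda^h\ge\lambda$. By Lemma 3(b), a minimizer satisfies
$$\sum_h\omega_h\big(T_h(W)-T_h(X)\big)\le\sum_h\omega_hF_h(\pi)\le o(k\Psi)+l\mathcal E .$$
By Lemma 1(a), the left side is $(1-x^2+o(1))N\Psi/2$, so $x=1-o(1)$. If $\lambda\ge(1+\varepsilon)\log n$, then $\mathcal E=0$ and the left side is at least $c^lk\Psi/2$. This forces $k=0$.

2) In case (b), $\mu=D^{1/4}$. Since the weights are nonincreasing and $\Lambda>1$, the maximum defining $\Lambda$ is attained at an even level. Use the decoy at that level in the exchange argument of (4). This gives
$$\Big(\frac{x^2}{4}-o(1)\Big)N\Lambda\le\sum_h\omega_h\big[T_h(W)+O(N\mu^{h-1})+\mathcal E\big].$$
The terms with $h\ge2$ are $o(N\Lambda)$, because $\omega_h\mu^h=o(\Lambda)$. Also $T_1(W)=|E(C)|$ has mean at most $N\lambda/2$, so it is $o(N\Lambda)$ whp. Hence $x=o(1)$. □

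**Remark.** The choice $\omega_h=D^{-\lfloor h/2\rfloor}$ has $\Lambda=1$. It therefore succeeds under the same conditions as the one-hop objective, which is the case $\omega_2=0$. Conversely, if $\Lambda\to\infty$, part (b) gives failure for some slowly diverging $\lambda$, where one hop succeeds.

## VII. Conclusion

In the Erdős–Rényi regime (1), the CAD minimizer is decided by a contest between the true matching and a matching of unrelated spheres. Their scores have orders $N(Ds)^l$ and $ND^{\lfloor l/2\rfloor}$, and the rounding in the second exponent explains the effect of parity. For even levels we determined both constants and the resulting sharp threshold. The constant for odd levels, the behavior at the threshold itself, and the case of heavy-tailed degrees remain open.

## Appendix A: Proof of Lemma 1

Call a cycle *short* if its length is at most $20l$. Call a path in $U$ of length at most $l$ *clean* if none of its edges lies on a short cycle of $U$. We record three facts.

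**(G1)** Let $P$ be a clean path starting at $u$. Every path in $U$ of length at most $19l$ from $u$ to a node of $P$ is an initial segment of $P$. Consequently, every walk of length at most $19l$ between the ends of $P$ uses all edges of $P$.

Indeed, the symmetric difference of two distinct paths with the same ends contains a cycle, and that cycle uses an edge of each path.

**(G2)** Whp every ball of radius $20l$ in $U$ contains at most one cycle, and only $o(N)$ paths of length at most $l$ meet a short cycle.

A ball with two cycles contains a connected subgraph with at most $80l+2$ edges and more edges than nodes. The expected number of these is $O(D^{82l}/n)=o(1)$. The expected number of paths in the second statement is $O(D^{21l})=o(N)$.

**(G3)** Let $\nu\to\infty$, and consider a graph on at most $n$ nodes with independent edges of probability $O(\nu/n)$. Suppose each node is declared bad with probability at most $\exp(-\nu^{\gamma})$, for a fixed $\gamma>0$, in any manner. Then whp only $o(N)$ paths of length at most $l$ contain a bad node.

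The number of such paths through a given node has second moment $O(\nu^{2l})$, because two of them have a connected union. The Cauchy–Schwarz and Markov inequalities give the claim.

**Lemma 5.** *Let $\nu\to\infty$ with $\nu\le D$, and let $G_\nu\sim\mathcal G(N,\nu/N)$. Let $M$ be its adjacency matrix after deleting all edges at nodes of degree above $10\nu$. Whp the following hold for $1\le j\le l$.*

*(a) For every set $X$ of size $xN$, the graph $G_\nu$ has $(x^2+o(1))N\nu^j/2$ paths of length $j$ with both ends in $X$.*

*(b) For all nonnegative vectors $f,g$,*
$$f^TM^jg=O\big(\nu^j\|f\|_1\|g\|_1/N+\nu^{j/2}\|f\|_2\|g\|_2\big).$$

*(c) Every set $Y$ with $|Y|\le N\nu^{-5/4}$ spans at most $6|Y|$ edges.*

*Proof.* We use [17, Theorem 2.1]. It states that, with probability at least $1-1/N$, reducing the edge weights at any set of at most $10N/\nu$ nodes leaves an adjacency matrix within $O(\sqrt\nu+\sqrt{d'})$ of the original expectation in spectral norm. Here $d'$ is the new maximum degree. Whp at most $10N/\nu$ nodes have degree above $10\nu$. Writing $J$ for the all-ones matrix, we obtain
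$$\|M-\nu J/N\|=O(\sqrt\nu). \tag{8}$$

(a) By (8), $\mathbf 1_X^TM^j\mathbf 1_X=(x^2+o(1))N\nu^j$. Backtracking walks contribute $O(N\nu^{j-1})$. Nonbacktracking walks that are not paths contain a cycle, and their expected number is $O(\nu^j)=o(N)$. By (G3), the deletion affects only $o(N)$ paths.

(b) Let $\xi=20\nu\mathbf 1-M\mathbf 1$, whose entries are at least $10\nu$, and put
$$\hat M=M+\xi\xi^T/\|\xi\|_1.$$
Then $\hat M\ge M$ entrywise and $\hat M\mathbf 1=20\nu\mathbf 1$. For a unit vector $y\perp\mathbf 1$, (8) gives $|y^TMy|=O(\sqrt\nu)$ and $(\xi^Ty)^2=(y^TM\mathbf 1)^2=O(N\nu)$. Thus $\hat M$ has norm $O(\sqrt\nu)$ on $\mathbf 1^\perp$. Expanding $f^T\hat M^jg$ along $\mathbf 1$ and $\mathbf 1^\perp$ proves the bound.

(c) The expected number of violating sets of size $y$ is at most
$$\binom Ny\binom{\binom y2}{6y}\Big(\frac\nu N\Big)^{6y}\le\big[O((y/N)^5\nu^6)\big]^y\le\big[O(\nu^{-1/4})\big]^y.$$
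The sum over $y\ge1$ tends to zero. □

By adding independent edges, fix a graph $\hat C\sim\mathcal G(N,\mu/N)$ containing $C$.

*Proof of Lemma 1.* (a) By (G1), each clean path in $C$ is the unique geodesic between its ends in both $A$ and $B$. It therefore gives its own agreement of $\mathrm{id}$. Conversely, if an agreement of $\mathrm{id}$ has a clean $B$-geodesic, then its $A$-geodesic is the same path, which lies in $C$. By (G2), $T_h(X)$ equals the number of $C$-paths of length $h$ with both ends in $X$, up to $o(N)$. Apply Lemma 5(a) to $\hat C$, and to $C$ when $\lambda\to\infty$.

(b) Chernoff's bound gives a constant $c=c(\varepsilon)>0$ such that whp all $C$-degrees exceed $c\lambda+3$. By (G2), each node has at most two edges on short cycles. Every node of $W$ therefore starts at least $(c\lambda)^h$ clean $C$-paths of length $h$. Sum over $S$, noting that each pair is counted at most twice.

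(c) Since $D=\Omega(\log^2n)$, Chernoff's bound controls all $B$-degrees.

If a ball of radius $l$ contains $\zeta$ low nodes, then these lie in a subtree of $U$ with at most $\zeta l$ edges. Each of them has fewer than $(1-\eta)\lambda$ neighbors in $C$ outside the tree. These $\zeta$ events are independent of each other and of the tree edges. The expected number of such configurations is
$$O\big(nD^{\zeta l}e^{-\zeta\eta^2\lambda/3}\big),$$
which tends to zero for a fixed $\zeta>4/\eta^2$.

A node that is not low thus starts at least $((1-2\eta)\lambda)^l$ clean $C$-paths of length $l$: at each step, we also avoid the $O(1)$ low neighbors. Sum over $S$ as in (b). The pairs counted twice have both ends in $S$. Whp no $C$-degree exceeds $10\lambda$, so Lemma 5(b) bounds their number by $O(\lambda^lk^2/N+\lambda^{l/2}k)$. □

## Appendix B: Proof of Lemma 3

Let $\Delta=30D/t$. Call a node *overloaded* if its $U$-degree exceeds $\Delta$ or its $\hat C$-degree exceeds $10\mu$. This has probability at most $2e^{-13\mu}$.

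Let $\mathcal E$ be twice the number of paths in $U$ of length at most $l$ that contain an overloaded node. Then $\mathcal E=o(N)$ whp by (G3). If $\lambda\ge\log n$, whp there are no overloaded nodes and $\mathcal E=0$. From now on, $M$ is the matrix of Lemma 5 for $\hat C$.

Given $R\subseteq W$ and an injection $\pi:R\to V$, a *link* is a pair of node-disjoint paths in $U$. The first joins distinct nodes $r,r'\in R$, and the second joins $\pi r'$ to $\pi r$. Both must have length at most $3l$ and avoid overloaded nodes.

**Lemma 6.** *Whp, for every $R$ and every injection $\pi:R\to V$, the union of all links has at most $18l|R|$ edges.*

*Proof.* Put $j=|R|$. Scan the links in increasing order of $r$. Select a link whenever it has a *new* edge, meaning one absent from all previously selected links. The selected links cover the union, so it suffices to rule out $3j$ selections.

We bound the expected number of sequences of $3j$ selected links. Their union has maximum degree at most $\Delta$. There are at most $n^{2j}$ choices of $(R,\pi)$, and at most $2^{4j}$ choices of the nondecreasing sequence of starting nodes.

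View a link as a tour that walks from $r$ to $r'$, jumps to $\pi r'$, and walks to $\pi r$. No edge occurs twice in the tour. Specify the two path lengths and the position of the last new edge, in $O(1)$ ways.

Generate the part before that edge forward from $r$. An old edge has at most $\Delta$ choices. A new edge has at most $n$ choices and is present with probability at most $2q$. The jump is determined by $\pi$.

Generate the part after that edge backward from $\pi r$. It uses only old edges, and the backward jump is determined by injectivity. Both ends of the last new edge are now fixed, so it contributes a factor at most $2q$.

Each link therefore contributes
$$O\big((\Delta+2nq)^{6l-1}q\big)=O(D^{6l}/n)\le n^{-0.9}.$$
The total expectation is at most $\sum_{j\ge1}n^{2j}2^{4j}n^{-2.7j}=o(1)$. □

*Proof of Lemma 3.* We work on the events of (G2) and Lemmas 5 and 6, so the rest is deterministic. Fix $\pi$ and $h$. For each $h$-agreement $\{u,v\}$ meeting $S$, fix a $B$-geodesic $P$ from $u$ to $v$ and an $A$-geodesic $Q$ from $\pi u$ to $\pi v$. Discard the agreements for which $P$ or $Q$ contains an overloaded node. There are at most $\mathcal E$ of them.

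1) *One correct node.* Suppose $\pi v=v$ and $u\in S$. The longest common final segment of $P$ and $Q$ lies in $C$ and has length $j\le h-1$. Let $w$ be its first node. Following $P$ from $u$ to $w$, and then $Q$ backward to $\pi u$, gives a nonbacktracking walk of length at most $2l$ with midpoint $w$.

By (G2), there are $O(1)$ such walks from $u$ to $\pi u$. Given $w$ and $j$, there are at most $(10\mu)^j$ choices of $v$. This gives $O(k\mu^{h-1})$ agreements and proves (a). Discard them.

2) *Anchors.* Let $Z$ be the graph on $S$ formed by the remaining agreements. Select each node of $S$ independently with probability $\rho=D^{-(h-1)/2}$, and call the selected set $R$. A node is an *orphan* if it has no $Z$-neighbor in $R$.

The expected number of $Z$-edges meeting an orphan is at most
$$\sum_u\deg_Z(u)(1-\rho)^{\deg_Z(u)}\le k/\rho.$$
Also $\mathbb E|R|=\rho k$. We can thus fix $R$ so that the number of these edges plus $D^{h-1}|R|$ is at most $2kD^{(h-1)/2}$. For each non-orphan $u$, fix a $Z$-neighbor $r(u)\in R$, its *anchor*.

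The *skeleton* consists of the edges of all links of $(R,\pi|_R)$ and of all short cycles that come within distance $2l$ of $R$. It has $O(|R|)$ edges, by Lemma 6 and (G2). Each edge lies on at most $h\Delta^{h-1}$ paths of length $h$ that avoid overloaded nodes.

Discard the agreements that meet an orphan, and those whose path $P$ uses a skeleton edge. This discards $O(kD^{(h-1)/2})$ agreements. Every remaining $P$ lies within distance $2l$ of an anchor, so it is clean.

3) *Spines.* Let $\delta(u)=d_U(u,\pi u)$. Call $u\in S$ *near* if $\delta(u)\le6l$, and *far* otherwise. The two nodes of an agreement have values of $\delta$ that differ by at most $2l$, or are both infinite.

When $\delta(u)\le8l$, the *first spine* of $u$ is a fixed shortest path in $U$ from $u$ to $\pi u$. The *second spine* of a non-orphan $u$ is the fixed $B$-geodesic from $u$ to $r(u)$. We examine an agreement with first spines if it has a near node, and with second spines if it has a far node. If it has one of each, we do both.

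In either examination, let $i$ be the length of the longest common initial segment of $P$ and the spine of $u$. Define $i'$ in the same way from the end $v$. By (G1), any edge of $P$ on the spine of $u$ is among the first $i$ edges of $P$, and likewise for $v$.

*Second spines.* Here $\delta(u)>4l$. The three agreements $\{r(u),u\}$, $\{u,v\}$ and $\{v,r(v)\}$ give a $B$-walk from $r(u)$ to $r(v)$ and an $A$-walk between their images. The first stays within distance $2l$ of $u$, and the second within distance $2l$ of $\pi u$, so they are disjoint.

If $r(u)\ne r(v)$, these walks contain a link. Thus in all cases $r(u)$ and $r(v)$ are joined by a skeleton path of length at most $3l$, possibly trivial. That path and the two spines form a walk from $u$ to $v$ of length at most $5l$. By (G1), the walk contains every edge of $P$. Since $P$ avoids the skeleton, $i+i'\ge h$.

*First spines.* The two spines and $Q$ form a walk from $u$ to $v$ of length at most $17l$. If $j=h-i-i'$ is positive, (G1) shows that the middle $j$ edges of $P$ lie in $Q$, hence in $C$.

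Moreover, $j\le h-1$. Otherwise $P$ and $Q$ have the same edges, which forces $\pi u=v$. By (G1), the first spine of $u$ is then $P$, contradicting $i=0$.

4) *Unbalanced agreements.* Discard an agreement if $\max\{i,i'\}>h/2$ in either examination. Its path follows a spine for $m_h+1$ steps and then has $h-m_h-1\le(h-1)/2$ further steps. There are $O(kD^{(h-1)/2})$ such agreements.

5) *Agreements with a middle segment.* Consider first spines with $1\le j\le h-1$ and $i,i'\le h/2$. Let $f_i(w)$ count the nodes of $S$ whose first spine reaches $w\in W$ after $i$ steps, with no overloaded node up to that point. Then $\|f_i\|_1\le k$ and $\|f_i\|_\infty\le\Delta^i$. By Lemma 5(b), the number of agreements of type $(i,j,i')$ is at most
$$f_i^TM^jf_{i'}=O(k\mu^{h-1}+k\tau_j),\qquad\tau_j=D^{h/2}(\mu/D)^{j/2}.$$
There are three cases.

- Let $h$ be even. If $\mu\le D^{3/4}$, then $\tau_j=o(D^{h/2})$. Otherwise $\tau_j\le D^{h/2}=o(\mu^h)$.
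- Let $h$ be odd and $j\ge2$. Then $\tau_j\le\mu D^{m_h-1/2}\le\max\{D^{m_h},\mu^{h-1}\}$.
- Let $h$ be odd and $j=1$, so that $i=i'=m_h\ge1$. If $D^{m_h}\le\mu^{2m_h+1/4}$, then $\tau_1\le\mu^{h-1/4}$.

In the remaining part of the last case, $D^{m_h}>\mu^{2m_h+1/4}$, and we bound the quadratic form directly. Put $f=f_{m_h}$ and $Y=\{w:f(w)>D^{m_h}/\mu\}$. Then
$$|Y|\le N\mu/D^{m_h}\le N\mu^{-5/4}.$$
The terms of $f^TMf$ with an index outside $Y$ sum to at most $20kD^{m_h}$. By Lemma 5(c), the edges of $\hat C[Y]$ can be oriented with out-degrees at most 12. The other terms thus sum to at most $24\|f\|_1\|f\|_\infty=O(kD^{m_h})$.

Discard all agreements counted in this step.

6) *The remaining agreements.* Every remaining agreement has $i+i'\ge h$ and $i,i'\le h/2$ in each examination. For odd $h$ this is impossible, so nothing remains.

For even $h$, we have $i=i'=h/2$. Let $b(u)$ be the node reached after $h/2$ steps along the first spine of $u$ if $u$ is near, and along its second spine if $u$ is far. The midpoint of $P$ then equals both $b(u)$ and $b(v)$.

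Let $S_b$ consist of the nodes $u$ in remaining agreements with $b(u)=b$. These sets are disjoint, lie in $\partial_B^{h/2}(b)$, and have size at most $\Delta^{h/2}$. Each remaining agreement lies inside one of them.

Finally, we add up the discarded agreements, using $\mu^h\le\lambda^h+D^{m_h}$ for $h\ge2$. For $h=1$, step 5 is empty and the total is $O(k)+\mathcal E$. For odd $h\ge3$, it is $O(kD^{m_h})+o(k\lambda^h)+\mathcal E$. For even $h$, it is $o(k(D^{h/2}+\lambda^h))+\mathcal E$. This proves (c). Since $\sum_b\binom{|S_b|}2\le k\Delta^{h/2}$, it also proves (b). □

## References

[1] J. Zhang, L. Fu, X. Wang and S. Lu, "De-anonymization of social networks: the power of collectiveness", in *IEEE INFOCOM*, 2020.

[2] A. Narayanan and V. Shmatikov, "De-anonymizing social networks", in *IEEE Symposium on Security and Privacy*, 2009.

[3] P. Pedarsani and M. Grossglauser, "On the privacy of anonymized networks", in *ACM SIGKDD*, 2011.

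[4] E. Kazemi, L. Yartseva and M. Grossglauser, "When can two unlabeled networks be aligned under partial overlap?", in *Allerton Conference*, 2015.

[5] D. Cullina and N. Kiyavash, "Exact alignment recovery for correlated Erdős–Rényi graphs", arXiv:1711.06783, 2017.

[6] D. Cullina, N. Kiyavash, P. Mittal and H. V. Poor, "Partial recovery of Erdős–Rényi graph alignment via k-core alignment", in *Proceedings of the ACM on Measurement and Analysis of Computing Systems*, 2019.

[7] Y. Wu, J. Xu and S. H. Yu, "Settling the sharp reconstruction thresholds of random graph matching", in *IEEE Transactions on Information Theory*, 2022.

[8] J. Ding and H. Du, "Matching recovery threshold for correlated random graphs", in *Annals of Statistics*, 2023.

[9] J. Ding, H. Du and S. Gong, "A polynomial-time approximation scheme for the maximal overlap of two independent Erdős–Rényi graphs", arXiv:2210.07823, 2022.

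[10] V. Zhu, "Maximum edge overlap of independent sparse random graphs via common spanning forests", arXiv:2612.40189, 2026.

[11] A. D'Ascenzo and R. Michielan, "Maximum edge overlap between independent random regular graphs", arXiv:2610.41735, 2026.

[12] V. Lyzinski, "Information recovery in shuffled graphs via graph matching", arXiv:1605.02315, 2016.

[13] E. Mossel and J. Xu, "Seeded graph matching via large neighborhood statistics", arXiv:1807.10262, 2018.

[14] L. Yu, J. Xu and X. Lin, "Graph matching with partially-correct seeds", arXiv:2004.03816, 2020.

[15] N. Alon and J. H. Spencer, *The Probabilistic Method*, 4th edition, Wiley, 2016.

[16] U. Feige and E. Ofek, "Spectral techniques applied to sparse random graphs", in *Random Structures & Algorithms*, 2005.

[17] C. M. Le, E. Levina and R. Vershynin, "Concentration and regularization of random graphs", in *Random Structures & Algorithms*, 2017; arXiv:1506.00669.
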